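# Mixture of Experts Learn a Shared Feature Provably Faster Than Every Dense Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture of Experts (MoE) is meant to learn with less computation than a dense network. Existing proofs of this advantage either fix one dense architecture and optimizer, or use a target too large for the dense model to store. We prove a separation that does neither. The data come from $C$ latent clusters of single-index models in $\mathbb R^d$, and the goal is to recover one shared direction whose signal cancels across clusters. With $S$ bits of trainable state and $p$ epochs, the optimal sample size over all algorithms is $\tilde\Theta(\sqrt{Cd}+Cd/(pS))$. Hence every dense network needs $\tilde\Omega(Cd)$ operations, whatever its depth, loss or optimizer. A gradient-trained MoE attains the optimal sample size. It is polynomially faster than every dense network at any constant within-cluster correlation, and it needs only $\tilde O(d\sqrt{Cd})$ operations when the clusters are tight. Under a standard lattice assumption, a nearly quadratic gap holds even when the target is a single neuron.

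## 1 Introduction

An MoE stores many parameters and lets a router select a few for each input (Jacobs et al., 1991; Shazeer et al., 2017). Its practical appeal is that it often reaches a given quality with less training compute than a dense model (Fedus et al., 2022).

Kawata et al. (2025) proposed an explanation. In their model a shared feature enters different clusters with different signs, so its gradients cancel when the clusters are pooled. A router separates the clusters and restores the signal. Their negative result concerns a two-layer network under spherical gradient flow on the correlation loss. It leaves open whether more depth, another loss or repeated epochs would remove the difficulty. With their constant number of clusters, no separation from all dense models is possible, since evaluating every expert costs only a constant factor.

We therefore let the number of clusters grow. Memorizing all clusters then requires a large model for trivial reasons. We ask instead whether idle parameters help to learn something *small*, namely the one direction that the clusters share.

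**Contributions.** We answer this question up to logarithmic factors.

- **All dense networks fail.** Any learner with $S$ bits of state, $n$ samples and $p$ epochs has squared overlap $\tilde O((1+pnS/C)/d)$ with the shared feature (Theorem 4.2). The bound is unconditional.
- **An MoE is optimal.** An MoE with one shared neuron and many small experts matches this bound, whatever the information exponent of the link (Theorem 4.4 and Corollary 4.5). For tight clusters it spends $\tilde O(d)$ operations per sample, so an idle parameter saves as many samples as an active one.
- **The compute gap is nearly quadratic.** For $C=d^a$, dense training costs $d^{a+1}$, while MoE training on tight clusters costs $d^{(a+3)/2}$ (Corollary 4.6). A similar gap holds conditionally for predicting a single neuron (Corollary 4.7).

**Notation.** The letter $A$ denotes a large absolute constant that may change between statements. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$, and $d$ is large. We write $\mathrm{dist}(w,w')=\min_\pm\|w\pm w'\|$, and $\mathrm{he}_j$ for the orthonormal Hermite polynomials.

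## 2 Related Works

**Theory of Mixture of Experts.** Chen et al. (2022), Chowdhury et al. (2023) and Kawata et al. (2025) compare an MoE with a specified shallow network. Liao and Kyrillidis (2025) and Candocia et al. (2026) prove convergence of MoE training. Baykal et al. (2022) and Jelassi et al. (2025) study approximation and memorization, and Ghosh et al. (2026) compare dense and sparse gates through oracle inequalities. We know of no earlier separation in training compute from all dense architectures for a target that a small dense model can store. Our router combines hash routing (Roller et al., 2021; Baykal et al., 2022) with hyperplane codes (Charikar, 2002).

**Gradient-based Feature Learning.** On Gaussian inputs, single-index learning is governed by the information exponent (Ben Arous et al., 2021) or the generative exponent (Damian et al., 2024). Our upper bound uses four known ideas:

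- A random shift of the inputs lowers these exponents to one (Cornacchia et al., 2025).
- Two samples from one task carry information about a shared subspace (Kong et al., 2020).
- Updating task heads before a shared layer produces a pairwise objective (Collins et al., 2024).
- At small scale, gradient descent is a power iteration (Zhang et al., 2025).

Cai et al. (2026) give sharp rates for shared subspace estimation. In these multi-task works the task labels are observed and memory is unrestricted.

**Memory-bounded Learning.** Detecting repeated items from a domain of size $C$ requires $nS=\tilde\Omega(C)$ in one pass (Diakonikolas et al., 2019; Jaeger and Tessaro, 2019). Dinur (2020) and Li and Lyu (2025) prove multi-pass versions, and Brown et al. (2022) prove memory bounds for prediction on clustered data. Our two training phases follow the bipartite collision tester of Diakonikolas et al.

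A bound on testing advantage says nothing once $pnS\ge C$, which is a factor $d$ short of our threshold. We prove a multi-pass bound in *relative entropy*, which stays informative beyond that point. The proof draws on Dinur's recursive splitting of the stream, the mutual-information accounting of Hadar et al. (2019), and the cut-and-paste argument of Bar-Yossef et al. (2004).

## 3 Problem Setting and Preliminaries

### 3.1 Data Generation

**Assumption 3.1 (Teacher models).** Let $d\le C\le d^{O(1)}$ and $\beta\in[\beta_0,1)$, where $\beta_0>0$ is constant. Let $w_g^*$ be a unit vector. Each cluster $c$ independently receives four independent parameters:

- a center $v_c\sim\mathcal N(0,I_d)$;
- a local feature $w_c^*\sim\mathrm{Unif}(\mathbb S^{d-1})$;
- a sign $s_c\sim\mathrm{Unif}\{\pm1\}$;
- a type $\xi_c$ from an arbitrary common law.

A sample is generated from $c\sim\mathrm{Unif}[C]$, $z\sim\mathcal N(0,I_d)$ and independent noise $\nu$ as
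$$x=\sqrt\beta\,v_c+\sqrt{1-\beta}\,z,\qquad y=\psi(s_c,\xi_c,w_g^{*\top}x,w_c^{*\top}x,\nu)\in[-1,1].$$
The learner sees only $(x,y)$.

**Definition 3.2 (Cancellation).** The teacher is *cancelling* if, for every $\xi$ and $\tilde u$, the law of $\psi(s,\xi,u,\tilde u,\nu)$ over a uniform sign $s$ and the noise $\nu$ does not depend on $u$.

Expand $\bar\psi(u,\tilde u):=\mathbb E_\nu\psi=\sum_{j,l}\gamma_{jl}(s,\xi)\,\mathrm{he}_j(u)\,\mathrm{he}_l(\tilde u)$. The *signal strength* is
$$\lambda=(1-\beta^2)^2\sum_{j\ge1,\ l\ge0}j\,\beta^{j+l-1}\,\mathbb E_{s,\xi}\gamma_{jl}^2\ \in[0,4].$$
It is positive whenever the mean label depends on the shared feature.

**Example 3.3.** Let $y\in\{\pm1\}$ and
$$\mathbb E[y\mid x,c]=f_{\xi_c}(w_c^{*\top}x)+s_c\,g(w_g^{*\top}x),\qquad \|f_\xi\|_\infty+\|g\|_\infty\le1.$$
This teacher is cancelling, and $\lambda>0$ for every nonconstant $g$. The information exponent of $g$ affects only the constant $\lambda$.

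The example has the regression function of Kawata et al. (2025), with bounded links and random signs. Our centers are comparable in norm to the inputs, as in Chen et al. (2022), and are not constrained to be orthogonal to the features.

### 3.2 Structure of the MoE

**Router.** Fix an integer $\ell\ge0$ and put $b=\lceil128\beta^{-2}\log C\rceil$. Let $R\in\mathbb R^{(\ell+b)\times d}$ have uniformly random orthonormal rows, and let $P=I_d-R^\top R$. The *code* of $x$ is $\chi(x)=\mathrm{sgn}(Rx)$.

Two codes *match*, written $\chi\sim\chi'$, if their first $\ell$ bits agree and their last $b$ bits have inner product at least $\beta b/4$. Expert $m$ holds a key $\theta_m\in\{\pm1\}^{\ell+b}$ and is active when $\chi(x)\sim\theta_m$. Keys are stored in buckets indexed by their first $\ell$ bits, so the router inspects one bucket.

Let $q$ be the probability that two samples from one cluster match, and put
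$$\varrho=-\log_2\Big(1-\frac{\arccos\beta}{\pi}\Big)\in(0,1).$$
Note that $\varrho=O(\sqrt{1-\beta})$.

**Experts.** All $M$ experts share a unit vector $w$ in the range of $P$, and each has two weights of its own:
$$F(x)=\sum_{m=1}^M\mathbb 1[\chi(x)\sim\theta_m]\,f_m(x),\qquad f_m(x)=\sum_{j=1,2}a_{m,j}\,\sigma_j(\omega\,w^\top x).$$
The activations are $\sigma_1(t)=\sqrt{1+\beta^2}\,t$ and $\sigma_2(t)=1-\beta t^2$. The scale is $\omega=C^{-8}$.

### 3.3 Training Algorithm

We take gradient steps on the correlation loss. The keys are copied from training samples rather than trained by backpropagation.

**Algorithm 1.** Set $T=\lceil800\lambda^{-1}\log d\rceil$ and $\eta=C/(16qMN\omega^2)$. Draw $w^0$ uniformly from the unit sphere in the range of $P$. For $t=0,\dots,T-1$:

- **Phase I (router and experts).** Read $M$ new samples $(x'_m,y'_m)$ and set $\theta_m=\chi(x'_m)$. Reset $a_m$ to zero and take one unit gradient step on sample $m$. This gives $a_{m,j}=y'_m\sigma_j(\omega\,w^{t\top}x'_m)$.
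- **Phase II (shared neuron).** Read $N$ new samples $(x_i,y_i)$, accumulating the gradient. Let $w^{t+1}$ be the normalization of $w^t+\eta\sum_iy_iP\nabla_wF(x_i)$.

## 4 Main Results

### 4.1 Limitations of Dense Networks

#### 4.1.1 Main Theorem

**Definition 4.1.** An *$(n,p,S)$-learner* reads $n\ge2$ samples $p$ times in the same order, and keeps $S\ge\log_2n$ bits between samples. Each update is an arbitrary measurable function of the state, the sample, the time and a free random seed. The output is a function of the final state and the seed. The learner is *dense* if it spends $\tilde\Omega(S)$ operations on each sample it reads.

Any network that uses all its trainable weights on every input, at polylogarithmic precision, is dense in this sense. The state holds the weights, the gradient accumulator and the optimizer's moments. The definition covers online, mini-batch and full-batch training with any loss.

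**Theorem 4.2 (Difficulty of finding the shared feature).** Let the teacher be cancelling and $w_g^*\sim\mathrm{Unif}(\mathbb S^{d-1})$. If an $(n,p,S)$-learner outputs unit vectors $\hat w_1,\dots,\hat w_J$, then
$$\mathbb E\max_j(\hat w_j^\top w_g^*)^2\le\frac Ad\left(\log2J+\frac{\min\{n^2,\ pnS\log n\}}{C}\right).$$
This holds for every $\beta\in[0,1]$, even if each sample reveals its cluster.

The $\hat w_j$ may be all the neurons of the trained network. The next theorem makes precise the statement that a dense network sees only the pooled problem.

**Theorem 4.3 (Clusters are invisible).** Consider any model with $C$ equally likely clusters whose parameters are i.i.d. Its *pooled version* draws fresh cluster parameters for every sample. The outputs of an $(n,p,S)$-learner on the two models are within total variation distance $A\log n\sqrt{pnS/C}$.

Theorem 4.3 is of the same strength as the known testing bounds of Section 2. Theorem 4.2 requires the new entropy bound.

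#### 4.1.2 Proof Sketch

If every sample had a fresh sign, the data would be independent of $w_g^*$. It therefore suffices to bound the relative entropy of the final state from this null model.

We halve the stream recursively. The relative entropy is at most the total amount by which the learner's boundary states reduce the mutual information between sibling halves. That mutual information comes from clusters present in both halves. If each half contains a fraction $\phi$ of the clusters, one bit of state removes only $O(\phi)$ of it. Each of the $\log n$ levels thus contributes $O(pnS/C)$. See Appendix B.

### 4.2 Learning Dynamics of MoE

#### 4.2.1 Main Theorem

**Theorem 4.4.** Under Assumption 3.1, let $\lambda\ge d^{-1/4}$ and $\epsilon\in[d^{-1/4},1]$. Suppose $2^\ell\le M\le C$, $N\le C$, and
$$2^{-\varrho\ell}MN\ge\Lambda\,Cd,\qquad\text{where }\Lambda=\frac{A\log^2d}{\lambda^2\epsilon^2}.$$
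Then, for every $w_g^*$, Algorithm 1 achieves $\mathrm{dist}(w^T,w_g^*)\le\epsilon$ with probability $1-o(1)$. It makes one pass over $T(M+N)$ samples, stores $\tilde O(M+d)$ bits, and uses $\tilde O(d+M2^{-\ell})$ expected operations per sample.

For the next two corollaries, fix a cancelling teacher whose mean label depends on the shared feature. Assume $\beta\le1-\log^{-2}d$ and $C\ge d^{1+\delta}$ for a constant $\delta>0$. *Recovery* means achieving $\mathrm{dist}(\hat w,w_g^*)\le0.1$ with probability $2/3$ for uniform $w_g^*$.

**Corollary 4.5 (Optimal scaling law).** Let $p\ge1$, and let $S/d$ exceed a sufficiently large power of $\log d$. The least $n$ for which some $(n,p,S)$-learner achieves recovery is
$$\tilde\Theta\Big(\sqrt{Cd}+\frac{Cd}{pS}\Big),$$
and the MoE attains it. If $\beta=1-\log^{-2}d$ and $p=1$, the MoE does so with $\tilde O(d)$ operations per sample, for every $S$.

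**Corollary 4.6 (Separation in compute).** Every dense learner needs $\tilde\Omega(Cd)$ operations for recovery. The MoE needs
$$\tilde O\big(d^2(C/d)^{1/(2-\varrho)}\big)$$
operations, which is polynomially fewer. For $\beta=1-\log^{-2}d$ this is $\tilde O(d\sqrt{Cd})$.

The last figure is the cost of reading the minimum number of samples. Moreover, no separation of this kind can exceed a square. An algorithm with $W$ operations reads at most $W$ samples and writes at most $W$ words, so touching all its words on every sample costs $\tilde O(W^2)$.

In Corollary 4.6 most signs $s_c$ are never observed, so what is learned is the feature and not a predictor. The final result concerns prediction. It uses the *continuous LWE assumption* at frequency $\tau$: for $x\sim\mathcal N(0,I_d)$, $\nu\sim\mathcal N(0,1)$ and a hidden uniform unit vector $w$, no polynomial-time algorithm distinguishes samples $(x,\ \tau w^\top x+\nu\bmod2\pi)$ from samples with independent uniform angles.

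Bruna et al. (2021) prove this for polynomially bounded $\tau\ge6\sqrt d$, assuming quantum hardness of approximating worst-case lattice problems within polynomial factors. Appending Gaussian coordinates and rotating at random extends it to $\tau=d^\delta$ for every fixed $\delta>0$. Its use for periodic neurons is due to Song et al. (2021).

**Corollary 4.7 (A single neuron).** Let $C\ge d^2$, $\tau=d^\delta$ with fixed $\delta\in(0,0.01)$, and $\beta=1-\tau^{-2}$. Let $y=\cos(\tau w_g^{*\top}x+\nu)$ in every cluster, with $\nu\sim\mathcal N(0,1)$ and $w_g^*$ uniform. The regression function is $f^*(x)=e^{-1/2}\cos(\tau w_g^{*\top}x)$.

The task is to output an efficiently computable $\hat f:\mathbb R^d\to[-1,1]$ that satisfies $\mathbb E_{x\sim\mathcal N(0,I_d)}(\hat f-f^*)^2\le0.01$ with probability $2/3$. Algorithm 1, followed by the known link, does this in $\tilde O(d^{3/2+5\delta}\sqrt C)$ operations. Under the continuous LWE assumption, every dense learner needs $\tilde\Omega(C)$ operations.

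#### 4.2.2 Proof Sketch

**Phase I.** Only samples from the same cluster match, and each round has about $qMN/C$ matched pairs. An expert retains a short key and two numbers from its sample, not a $d$-dimensional vector. This is what makes the memory optimal.

**Phase II.** Up to a negligible error, the gradient is a matrix applied to $w$. The activations make the mean of this matrix a multiple of the identity plus a spike along the shared feature. The spike is proportional to the derivative of the label correlation with respect to the correlation in that direction. It is therefore a sum of squares and cannot cancel. Then $\tilde O(d)$ pairs give concentration in operator norm, and power iteration finds the spike. See Appendix C.

## 5 Conclusion

For a feature that cancels across many clusters, total parameters determine the number of samples, and active parameters determine the cost of each sample. A dense network ties the two together, and its cost stays at $\tilde\Omega(Cd)$ however it is sized. An MoE can optimize both.

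**Implications and Future Directions.** The experts here act as temporary memory and can be discarded after training. Sparse models can therefore help even when the final model is small and dense. Three cases remain open: reshuffling or adaptive access to the data between epochs, routers trained by backpropagation, and a compute advantage at the much weaker cluster separation of Kawata et al. (2025).

## References

- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Baykal, Dikkala, Panigrahy, Rashtchian, Wang (2022). A theoretical view on sparsely activated networks. *NeurIPS*.
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Birgé, Massart (1998). Minimum contrast estimators on sieves. *Bernoulli*.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford.
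- Brown, Bun, Smith (2022). Strong memory lower bounds for learning natural models. *COLT*.
- Bruna, Regev, Song, Tang (2021). Continuous LWE. *STOC*.
- Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning. arXiv:2610.40713.
- Candocia, Varma, Davenport (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.
- Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- Chen, Deng, Wu, Gu, Li (2022). Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*.
- Chowdhury, Zhang, Wang, Liu, Chen (2023). Patch-level routing in mixture-of-experts is provably sample-efficient for convolutional neural networks. *ICML*.
- Collins, Hassani, Soltanolkotabi, Mokhtari, Shakkottai (2024). Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*.
- Cornacchia, Mikulincer, Mossel (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
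- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Diakonikolas, Gouleakis, Kane, Rao (2019). Communication and memory efficient testing of discrete distributions. *COLT*.
- Dinur (2020). On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*.
- Fedus, Zoph, Shazeer (2022). Switch Transformers. *JMLR*.
- Ghosh, Nguyen, Rinaldo (2026). Sparsity saves compute, not samples. arXiv:2610.15039.
- Hadar, Liu, Polyanskiy, Shayevitz (2019). Communication complexity of estimating correlations. *STOC*.
- Jacobs, Jordan, Nowlan, Hinton (1991). Adaptive mixtures of local experts. *Neural Computation*.
- Jaeger, Tessaro (2019). Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*.
- Jelassi et al. (2025). Mixture of Parrots: experts improve memorization more than reasoning. *ICLR*.
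- Kawata, Matsutani, Kinoshita, Nishikawa, Suzuki (2025). Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*.
- Kong, Somani, Song, Kakade, Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- Li, Lyu (2025). Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.
- Liao, Kyrillidis (2025). Guided by the experts. arXiv:2510.07205.
- Roller, Sukhbaatar, Szlam, Weston (2021). Hash layers for large sparse models. *NeurIPS*.
- Shazeer et al. (2017). Outrageously large neural networks. *ICLR*.
- Song, Zadik, Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- Zhang, Wang, Fu, Lee (2025). Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

## A Preliminaries

We write $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats.

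**Hellinger distance.** Let $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Then $h$ is a metric that does not increase under marginalization, $h^2$ is convex, and $h^2\le\mathrm{KL}$. By Cauchy–Schwarz,
$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le h(\mu,\mu')\sqrt{2\mathbb E_\mu f^2+2\mathbb E_{\mu'}f^2}.\tag{1}$$
If $d\mu/d\mu'\le K$, then
$$\mathrm{KL}(\mu\|\mu')\le(2+\log K)\,h^2(\mu,\mu')\tag{2}$$
(Birgé and Massart, 1998). This follows by integrating $t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2$.

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Suppose independent $X_i$ satisfy $\sum_i\mathbb E|X_i|^j\le\frac{j!}2vB^{j-2}$ for all $j\ge2$. Then $|\sum_i(X_i-\mathbb EX_i)|\le\sqrt{2vt}+Bt$ with probability at least $1-2e^{-t}$.

## B Proof of the Limitations of Dense Networks

Fix an integer $K\ge2$, and let $c_1,\dots,c_n$ be i.i.d. uniform on $[C]$. We compare two streams.

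- Under $\mathsf P$, item $i$ is $(c_i,s_{c_i})$, where $s_1,\dots,s_C$ are i.i.d. uniform on $[K]$.
- Under $\mathsf Q$, item $i$ consists of $c_i$ and a fresh uniform symbol.

**Lemma B.1.** For every deterministic $(n,p,S)$-learner, the laws of the final state satisfy
$$\mathrm{KL}(\mathsf P_{\rm final}\|\mathsf Q_{\rm final})\le\frac{A\log K}{C}\min\{n^2,\ pnS\log n\}.$$

The relative entropy of the whole stream is $\log K$ times the expected number of items whose cluster has appeared before. This gives the bound with $n^2$. We prove the other bound in B.1–B.3.

### B.1 A chain rule over dyadic intervals

Let the items of each cluster arrive as an independent Poisson process of rate $2n/C$ on $[0,1)$. Give the learner a counter, reset at each pass, so that it ignores all items after the $n$th. It now has at most $2^{3S}$ states, and its update depends only on the pass, the state and the item.

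At least $n$ items arrive with probability at least $1/2$. This event is recorded by the counter and has the same probability under both laws. Given it, the first $n$ items have their original law. So the original relative entropy is at most twice the new one.

For an interval $D$, let $X_D$ be the items arriving in $D$, with their times. Let $\Pi_D$ list the states in which the learner enters and leaves $D$ in each pass. For such a list $\pi$, let $\mathsf q_D(\pi)$ be the $\mathsf Q$-probability that $X_D$ carries every listed entry state to the corresponding exit state. Define
$$\Phi(D)=-\mathbb E\log\mathsf q_D(\Pi_D)-\mathrm I(X_D;\Pi_D).$$
Here and below, expectations and informations are under $\mathsf P$. Both terms are finite, because $\mathsf P\ll\mathsf Q$ and $\Pi_D$ takes finitely many values.

*The root.* For $D=[0,1)$, the list $\Pi_D$ is a function of $X_D$, and $\mathsf q_D(\pi)=\mathsf Q(\Pi_D=\pi)$ for every attainable $\pi$. Thus $\Phi([0,1))$ is the relative entropy of $\Pi_{[0,1)}$, which contains the final state.

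*The leaves.* Given $\Pi_D=\pi$, the law of $X_D$ is supported on a set of $\mathsf Q$-measure $\mathsf q_D(\pi)$. Its relative entropy from $\mathsf Q_{X_D}$ is therefore at least $-\log\mathsf q_D(\pi)$. The average of this relative entropy over $\pi$ is $\mathrm I(X_D;\Pi_D)+\mathrm{KL}(\mathsf P_{X_D}\|\mathsf Q_{X_D})$. Hence
$$\Phi(D)\le\mathrm{KL}(\mathsf P_{X_D}\|\mathsf Q_{X_D})=C\,\mathbb E\big(\mathrm{Poi}(2n|D|/C)-1\big)_+\log K\le\frac{2n^2|D|^2\log K}{C}.\tag{3}$$

*Splitting.* Let $D_0,D_1$ be the halves of $D$. Put $X=X_{D_0}$, $Y=X_{D_1}$ and $\Pi=(\Pi_{D_0},\Pi_{D_1})$. The list $\Pi$ consists of $\Pi_D$ and $p$ midpoint states.

The halves are independent under $\mathsf Q$, so summing $\mathsf q_{D_0}\mathsf q_{D_1}$ over the midpoint states gives $\mathsf q_D$. Gibbs' inequality yields
$$\mathrm H(\Pi\mid\Pi_D)\le-\mathbb E\log\frac{\mathsf q_{D_0}(\Pi_{D_0})\,\mathsf q_{D_1}(\Pi_{D_1})}{\mathsf q_D(\Pi_D)}.$$
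The midpoint states are determined by $(X_D,\Pi_D)$, so $\mathrm I(X_D;\Pi)=\mathrm I(X_D;\Pi_D)+\mathrm H(\Pi\mid\Pi_D)$. Also $\mathrm I(X;\Pi_{D_0})\le\mathrm I(X;\Pi)$, and likewise for $Y$. Combining these facts,
$$\Phi(D)\le\Phi(D_0)+\Phi(D_1)+\Delta(D),\tag{4}$$
where
$$\Delta(D)=\mathrm I(X;\Pi)+\mathrm I(Y;\Pi)-\mathrm I(X,Y;\Pi)=\mathrm I(X;Y)-\mathrm I(X;Y\mid\Pi).$$

### B.2 The cost of one split

**Lemma B.2.** Let $\phi=1-e^{-n|D|/C}$ be the probability that a given cluster appears in $D_0$. Then $\Delta(D)\le52\,\phi\,(2+\log K)\,\mathrm H(\Pi)$.

*Proof.* We always have $\Delta(D)\le\mathrm I(X;\Pi)\le\mathrm H(\Pi)$, so assume $\phi\le1/2$.

Let $X_c,Y_c$ be the parts of $X,Y$ from cluster $c$, and let $o_c\in\{00,01,10,11\}$ record which of them are nonempty. Let $W_c$ consist of $s_c$ and the arrival times of cluster $c$ in $D$. The $W_c$ are i.i.d. Put
$$U_c=(\Pi,W_{<c}),\qquad V_c=(\Pi,W_{<c},s_{>c}).$$

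*Step 1: reduction to one cluster.* We have $\mathrm I(X;Y)=C\phi^2\log K$. By the chain rule,
$$\mathrm I(X;Y\mid\Pi)\ge\sum_c\mathrm I(X_c;Y_c\mid\Pi,X_{<c},Y_{<c})\ge\sum_c\mathrm I(X_c;Y_c\mid\Pi,X_{<c},Y_{<c},o_c).$$
The second inequality holds because the two bits of $o_c$ are functions of $X_c$ and $Y_c$ respectively.

When $o_c=11$, both $X_c$ and $Y_c$ determine $s_c$. Since $W_{<c}$ determines $(X_{<c},Y_{<c})$, the $c$th term is at least $\phi^2\,\mathrm H(s_c\mid U_c,o_c=11)$. Therefore
$$\Delta(D)\le\phi^2\sum_c\mathrm I(s_c;U_c\mid o_c=11).\tag{5}$$

*Step 2: two information budgets.* Write $s=(s_1,\dots,s_C)$. By independence,
$$J_c:=\mathrm I(o_c;V_c\mid s_c)=\mathrm I(o_c;\Pi\mid W_{<c},s),\qquad J'_c:=\mathrm I(s_c;U_c)=\mathrm I(s_c;\Pi\mid W_{<c}).$$
Both $o_c$ and $s_c$ are functions of $W_c$. The chain rule gives
$$\sum_cJ_c\le\mathrm I(W;\Pi\mid s)\le\mathrm H(\Pi),\qquad\sum_cJ'_c\le\mathrm I(W;\Pi)\le\mathrm H(\Pi).\tag{6}$$

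*Step 3: cut and paste.* Fix $c$. Let $\tilde\mu^u_{ij}$ be the law of $V_c$ given $s_c=u$ and $o_c=ij$. Let $\mu^u_{ij}$ be the corresponding law of $U_c$. Dropping an index means that we do not condition on it.

Given $(W_{<c},s)$, the three pieces $X$, $Y$ and $X_{[0,1)\setminus D}$ are independent. The event $\Pi=\pi$ is an intersection of three events, one for each piece. The first half must carry the entry states to the midpoint states. The second half must carry those to the exit states. The outside must produce the first entry state and carry each exit state to the next entry state.

Hence $\tilde\mu^u_{ij}$ has a density of the form $F_u(v,i)\,F'_u(v,j)$, with respect to counting measure on $\Pi$ times the law of $(W_{<c},s_{>c})$. It follows that $h(\tilde\mu^u_{11},\tilde\mu^u_{00})=h(\tilde\mu^u_{10},\tilde\mu^u_{01})$. By the triangle inequality,
$$h(\tilde\mu^u_{11},\tilde\mu^u)\le\sum_{ij\ne11}h(\tilde\mu^u_{ij},\tilde\mu^u).$$
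Each value $ij\ne11$ has probability at least $\phi/2$, and $h^2\le\mathrm{KL}$. So $\mathbb E_u\,h^2(\tilde\mu^u_{11},\tilde\mu^u)\le6J_c/\phi$.

*Step 4: conclusion.* Marginalizing out $s_{>c}$ preserves the last bound. Also $\mathbb E_u\,h^2(\mu^u,\mu)\le J'_c$. Thus
$$\mathbb E_u\,h^2(\mu^u_{11},\mu)\le12J_c/\phi+2J'_c.$$
By convexity, the same bound holds for $h^2(\mu_{11},\mu)$. Since $d\mu^u_{11}/d\mu_{11}\le K$, inequality (2) and the triangle inequality give
$$\mathrm I(s_c;U_c\mid o_c=11)=\mathbb E_u\mathrm{KL}(\mu^u_{11}\|\mu_{11})\le(2+\log K)\,(48J_c/\phi+8J'_c).$$
Insert this in (5) and apply (6). ∎

### B.3 Proofs of the lower bounds

*Proof of Lemma B.1.* Apply (4) down to depth $\lceil\log_2n\rceil$. Each $\Pi$ contains $3p$ states, so $\mathrm H(\Pi)\le9pS$. Also $\phi\le n|D|/C$. By Lemma B.2, each level contributes at most $468(2+\log K)\,pnS/C$. By (3), the leaves contribute at most $2n\log K/C$ in total. ∎

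*Proof of Theorem 4.2.* Take $K=2$ and identify symbols with signs. Condition on $w_g^*$, the seed, all $(v_c,w_c^*,\xi_c)$ and all $(z_i,\nu_i)$. Sample $i$ is then a fixed function of item $i$, so the learner becomes a deterministic learner on the stream of items.

Let $B$ be the bound in Lemma B.1. Averaging over the conditioning, the joint laws of $(w_g^*,\hat w_1,\dots,\hat w_J)$ under $\mathsf P$ and $\mathsf Q$ have relative entropy at most $B$.

Under $\mathsf Q$ every sample has a fresh sign. By cancellation, the data and the outputs are then independent of $w_g^*$. For a fixed unit vector $e$, the moments of $d(e^\top w_g^*)^2$ are at most those of a $\chi^2_1$ variable. So $\mathbb E\exp(d(e^\top w_g^*)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives
$$\frac d4\,\mathbb E_{\mathsf P}\max_j(\hat w_j^\top w_g^*)^2\le B+\log(\sqrt2J).\qquad∎$$

*Proof of Theorem 4.3.* We may assume $n\le C$. Take $K=n$, and draw an i.i.d. table of cluster parameters indexed by $[C]\times[K]$. Generate sample $i$ from the entry named by item $i$.

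Under $\mathsf P$ this is the clustered model. Under $\mathsf Q$ all items are distinct except with probability $n/(2C)$, and distinct items give the pooled model. Condition on the table, the sampling noise and the seed, and apply Lemma B.1 and Pinsker's inequality. ∎

## C Proof of MoE Training

We work under the hypotheses of Theorem 4.4, so $T\le d$. With probability $1-o(1)$ we have $\|Rw_g^*\|=\tilde O(d^{-1/2})$. Fix such an $R$ and put $\bar w=Pw_g^*/\|Pw_g^*\|$, so that $\|\bar w-w_g^*\|=\tilde O(d^{-1/2})$. All probabilities below include the randomness of the cluster parameters.

### C.1 Routing

For samples from different clusters, the products of corresponding code bits are independent uniform signs. By Hoeffding's inequality they match with probability at most $e^{-\beta^2b/32}\le C^{-4}$. The algorithm involves at most $TC^2$ pairs. So, with probability at least $1-1/d$, no such pair ever matches.

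For samples from one cluster, the bits agree independently with probability $1-\arccos(\beta)/\pi=2^{-\varrho}$. Each product of bits has mean $\frac2\pi\arcsin\beta\ge\frac{2\beta}{\pi}$. By Hoeffding's inequality, the test on the last $b$ bits succeeds with probability at least $1/2$. Hence
$$q\ge2^{-\varrho\ell-1}\ge1/(2C).\tag{7}$$

### C.2 The expected gradient

For two samples $(x,y)$ and $(x',y')$, define
$$G=yy'\,P\big[(1+\beta^2)xx'^\top-2\beta xx^\top\big]P.$$
If expert $m$ was trained on $(x',y')$, direct differentiation gives
$$yP\nabla_wf_m(x)=\omega^2Gw+2\beta^2\omega^4yy'(w^\top x)(w^\top x')^2Px.$$
Let $\hat G_t$ be $C/(qMN)$ times the sum of $G$ over the matched pairs of round $t$. Then
$$w^{t+1}\propto(I_d+\hat G_t/16)\,w^t+\zeta_t.\tag{8}$$
With probability $1-o(1)$ all inputs have squared norm at most $2d$, and then $\|\zeta_t\|\le(C/q)\,\omega^2(2d)^{3/2}\le d^{-12}$. Rounding stored numbers to $O(\log d)$ bits keeps $\|\zeta_t\|\le d^{-11}$. The matrices $\hat G_t$ do not depend on $w^0$.

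**Lemma C.1.** For two samples from one cluster, let $\bar G=\mathbb E[G\mid\text{match}]$. Then $\|\bar G\|\le4$ and
$$\bar G=\alpha P+\lambda'\bar w\bar w^\top,\qquad|\alpha|\le4,\qquad\lambda'=\lambda+\tilde O(d^{-1/2}).$$

*Proof.* The match depends only on $(Rx,Rx')$, which is independent of $(Px,Px')$. For unit vectors $e_1,e_2$ in the range of $P$,
$$|e_1^\top Ge_2|\le2|e_1^\top x|\,\big(|e_2^\top x'|+|e_2^\top x|\big).\tag{9}$$
This gives $\|\bar G\|\le4$.

Apply to $(v_c,w_c^*,z,z')$ any orthogonal map that fixes $w_g^*$ and the rows of $R$. This preserves their law, the labels and the codes. So $\bar G$ commutes with every such map, and it has the stated form. It remains to compute $\lambda'$.

Let
$$\Upsilon(u,u')=(1+\beta^2)uu'-\beta(u^2+u'^2),\qquad\Upsilon_e=\Upsilon(e^\top x,e^\top x').$$
Take a unit vector $e$ orthogonal to $w_g^*$ and to the rows of $R$. The two samples are exchangeable and matching is symmetric, so
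$$\lambda'=\mathbb E\big[yy'(\Upsilon_{\bar w}-\Upsilon_e)\mid\text{match}\big].\tag{10}$$

*The ideal value.* The density $\varphi_\beta$ of a standard Gaussian pair with correlation $\beta$ satisfies
$$(1-\beta^2)^2\,\partial_\beta\log\varphi_\beta=\Upsilon+\beta(1-\beta^2)=\Upsilon-\mathbb E\Upsilon.$$
Let $(u,u')$ and $(\tilde u,\tilde u')$ be independent standard pairs with correlations $\beta_1$ and $\beta$. Then
$$\mathbb E\,\bar\psi(u,\tilde u)\bar\psi(u',\tilde u')=\sum_{j,l}\beta_1^j\beta^l\,\mathbb E\gamma_{jl}^2.$$
Differentiate at $\beta_1=\beta$, which is allowed because $\bar\psi$ is bounded. With a third independent pair $(\hat u,\hat u')$ of correlation $\beta$, we obtain
$$\mathbb E\big[\bar\psi(u,\tilde u)\bar\psi(u',\tilde u')\big(\Upsilon(u,u')-\Upsilon(\hat u,\hat u')\big)\big]=\lambda.\tag{11}$$

*The error.* By (7) and Hölder's inequality, every $\Xi\ge0$ satisfies
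$$\mathbb E[\Xi\mid\text{match}]\le3\,\|\Xi\|_{L^{\log2C}}.\tag{12}$$
Hence replacing $\Upsilon_{\bar w}$ by $\Upsilon_{w_g^*}$ in (10) costs $\tilde O(d^{-1/2})$.

Let $\Sigma=\left(\begin{smallmatrix}1&\beta\\\beta&1\end{smallmatrix}\right)$, so that $Z=[x,x']\Sigma^{-1/2}$ has i.i.d. standard Gaussian entries. Let $V=[w_g^*,w_c^*,e]$. Condition on $(RZ,w_c^*,s_c,\xi_c)$, which determines the match. Then $V^\top Z$ is Gaussian with mean $(RV)^\top RZ$, and its columns are independent with covariance $V^\top PV$. Its Hellinger distance from the standard Gaussian law is $O(\Xi)$, where
$$\Xi=\|RV\|\,\|RZ\|+\|V^\top PV-I_3\|.$$
This follows from the Gaussian formula for relative entropy when $\Xi\le1/2$, and is trivial otherwise.

After averaging over the label noise, the integrand is a function of $V^\top Z$ with second moment $O((1+\|RZ\|)^4)$ under both laws. By (1), replacing the conditional law by the standard one costs $O(\Xi(1+\|RZ\|)^2)$. By (12) and the moments of Gaussian and spherical coordinates, this has conditional mean $\tilde O(d^{-1/2})$. Since $(s_c,\xi_c)$ is independent of the match, the replacement turns (10) into (11). ∎

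### C.3 Concentration

**Lemma C.2.** With probability $1-o(1)$, every $t<T$ satisfies
$$\|\hat G_t-\bar G\|=O\Big(\log d\,\sqrt{Cd/(qMN)}\Big).$$

*Proof.* Fix a round and let $L=\lceil\log d\rceil$. Let $M_c$ and $N_c$ count the samples of cluster $c$ in the two phases. Their means are at most one, so all of them are at most $L$ except with probability $2C/L!=d^{-\omega(1)}$.

Let $k=\sum_cM_cN_c$ and $\bar k=MN/C$. Given the clusters of Phase I, $k$ is a sum of $N$ independent variables in $[0,L]$ with total mean $\bar k\ge d$. By Chernoff's bound, $|k/\bar k-1|\le\sqrt{d/\bar k}$ except with probability $2e^{-d/(3L)}$.

Now condition on all cluster indices of this round. Let $G_c$ be the sum of $G$ over the matched pairs within cluster $c$. The $G_c$ are independent, and $\mathbb EG_c=M_cN_c\,q\bar G$. The right side of (9) is independent of the match, and its $j$th moment is at most $8^jj!$. By Jensen's inequality,
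$$\sum_c\mathbb E|e_1^\top G_ce_2|^j\le\sum_c(M_cN_c)^j\,q\,8^jj!\le\frac{j!}{2}\,(128qkL^2)(8L^2)^{j-2}.$$
Apply Bernstein's inequality with $t=6d$ to all pairs from a $1/4$-net of the sphere, of which there are at most $9^{2d}$. Except with probability $2e^{-d}$,
$$\Big\|\sum_cG_c-qk\bar G\Big\|=O\big(L\sqrt{qkd}+L^2d\big).$$
By (7) and the hypothesis of the theorem, $q\bar k\ge L^2d$. Divide by $q\bar k$ and use the bound on $k/\bar k$.

Finally, take a union bound over the rounds and exclude matches between different clusters by C.1. No independence between rounds is needed. ∎

### C.4 Recovery

The rounds share their clusters, so the errors $\hat G_t-\bar G$ are dependent. The next lemma uses only their independence from the initialization.

**Lemma C.3.** Work in a space of dimension at most $d$, with a unit vector $e$. Let $\kappa\le1$, $\epsilon\in[d^{-1/4},1]$, $T\le d$ and $20\log d\le\kappa T\le140\log d$. Let $B_t=I+\kappa ee^\top+E_t$ be fixed matrices with $\|E_t\|\le\delta_0:=\epsilon\kappa/100$.

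Let $w^0$ be uniform on the sphere, and let $w^{t+1}$ be the normalization of $B_tw^t+\zeta_t$. With probability $1-O(d^{-1/2})$ over $w^0$, we have $\mathrm{dist}(w^T,e)\le\epsilon/2$ for all errors satisfying $\|\zeta_t\|\le d^{-10}$.

*Proof.* Write $v=v_1e+v_\perp$ and $\mathcal K_r=\{v:\|v_\perp\|\le r|v_1|\}$. If $r\in[\epsilon/4,1]$ and $v\in\mathcal K_r$, then
$$|(B_tv)_1|\ge(1+\kappa-2\delta_0)|v_1|,\qquad\|(B_tv)_\perp\|\le(r+2\delta_0)|v_1|.$$
Since $4\delta_0\le r\kappa$, each such cone is invariant. If $v\notin\mathcal K_1$, then $\|(B_tv)_\perp\|\le(1+2\delta_0)\|v_\perp\|$.

Let $\Psi=B_{T-1}\cdots B_0$ and $\Gamma=(1+\kappa-2\delta_0)^T$. Then $\Psi e\in\mathcal K_{\epsilon/4}$ and $|e^\top\Psi e|\ge\Gamma$. With probability $1-O(d^{-1/2})$,
$$|e^\top\Psi w^0|\ge\|\Psi^\top e\|/d\ge\Gamma/d.$$

Write $w^0=ae+v$, with $a$ chosen so that $e^\top\Psi v=0$. The $B_t$ are invertible, and a nonzero vector in $\mathcal K_1$ keeps a nonzero first coordinate. So either $v=0$ or the trajectory of $v$ never enters $\mathcal K_1$. As $\|v_\perp\|\le1$, we get $\|\Psi v\|\le(1+2\delta_0)^T$. Therefore
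$$\frac{\|(\Psi w^0)_\perp\|}{|e^\top\Psi w^0|}\le\frac\epsilon4+d\,\frac{(1+2\delta_0)^T}{\Gamma}\le\frac\epsilon4+de^{-\kappa T/2}\le\frac\epsilon4+d^{-9}.$$

To include the errors, define $\tilde w^0=w^0$ and $\tilde w^{t+1}=B_t\tilde w^t+\|\tilde w^t\|\zeta_t$. Then $w^t$ is the normalization of $\tilde w^t$, and $\|\tilde w^t\|\le(1+\kappa+2\delta_0)^t$. Hence
$$\|\tilde w^T-\Psi w^0\|\le Td^{-10}(1+\kappa+2\delta_0)^T\le d^{-9}e^{4\delta_0T}\,\Gamma\le d^{-3}\Gamma.$$
This is at most $d^{-2}|e^\top\Psi w^0|$. So $w^T\in\mathcal K_{\epsilon/2}$, which implies the claim. ∎

*Proof of Theorem 4.4.* Restrict (8) to the range of $P$ and divide by $1+\alpha/16\in[3/4,5/4]$. This gives the recursion of Lemma C.3 with
$$e=\bar w,\qquad\kappa=\frac{\lambda'}{16+\alpha}\in\Big[\frac\lambda{40},\frac\lambda6\Big],\qquad E_t=\frac{\hat G_t-\bar G}{16+\alpha}.$$
By Lemma C.2 and (7), $\|E_t\|\le\epsilon\kappa/100$ when $A$ is large. Thus $\mathrm{dist}(w^T,w_g^*)\le\epsilon/2+\tilde O(d^{-1/2})\le\epsilon$.

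The state consists of $w$, one gradient accumulator, $2^\ell\le M$ buckets, and $M$ experts of $\tilde O(1)$ bits each. Computing a code and adding one gradient costs $\tilde O(d)$. The bucket of a sample contains at most $M2^{-\ell}+M/C$ keys in expectation, and each key costs $\tilde O(1)$. Resetting the table costs $\tilde O(M)$ per round. ∎

### C.5 Proofs of the corollaries

*Proof of Corollary 4.5.* Recovery implies $\mathbb E(\hat w^\top w_g^*)^2\ge1/2$. By Theorem 4.2, this forces $n^2=\Omega(Cd)$ and $pnS\log n=\Omega(Cd)$.

For the upper bound, $\lambda=\tilde\Omega(1)$, so $T$ and $\Lambda$ are $\tilde O(1)$. With $S$ bits we can hold $M_0=\tilde\Theta(S)\ge2\Lambda d$ experts. Take $\ell=0$ and
$$M=\min\big\{\lceil\sqrt{Cd}\rceil,\ M_0\max(1,\lfloor p/T\rfloor)\big\},\qquad N=\lceil\Lambda Cd/M\rceil\le C.$$
The gradient in Phase II is a sum over experts. When $M>M_0$, it can be accumulated in $\lfloor p/T\rfloor$ passes, each of which loads a different group of at most $M_0$ experts. Theorem 4.4 gives recovery from $T(M+N)=\tilde O(\sqrt{Cd}+Cd/(pS))$ samples.

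If $\beta=1-\log^{-2}d$, then $\varrho=O(1/\log d)$. For $p=1$ we may then take $\ell=\lfloor\log_2M\rfloor$, at the price of a constant factor in $\Lambda$. The cost per sample becomes $\tilde O(d)$. ∎

*Proof of Corollary 4.6.* A dense learner performs $\tilde\Omega(pnS)$ operations, which is $\tilde\Omega(Cd)$ by Theorem 4.2.

For the MoE, put $r=(C/d)^{1/(2-\varrho)}$, $\ell=\lceil\log_2r\rceil$ and $M=N=\lceil dr\sqrt{2\Lambda}\rceil$. Then $M\le C$ and $2^{-\varrho\ell}MN\ge\Lambda d^2r^{2-\varrho}=\Lambda Cd$. Theorem 4.4 uses $\tilde O(dr)$ samples at $\tilde O(d)$ operations each. If $\varrho=O(1/\log d)$, then $r=O(\sqrt{C/d})$. ∎

*Proof of Corollary 4.7.* For a standard pair with correlation $\beta$, we have $\mathbb E\cos(\tau u)\cos(\tau u')=e^{-\tau^2}\cosh(\beta\tau^2)$. Differentiating in $\beta$ gives
$$\lambda=(1-\beta^2)^2\,\tau^2e^{-1-\tau^2}\sinh(\beta\tau^2)=\Theta(\tau^{-2}).$$
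Take $\epsilon=0.1/\tau$. Then $\Lambda=\tilde O(\tau^6)$, $T=\tilde O(\tau^2)$ and $\varrho=O(1/\tau)$. Apply Theorem 4.4 with $M=N=\lceil\sqrt{2\Lambda Cd}\rceil$ and $\ell=\lfloor\log_2M\rfloor$. The cost is $\tilde O(\tau^5d\sqrt{Cd})$. The predictor $e^{-1/2}\cos(\tau x^\top w^T)$ has error at most $\tau^2\epsilon^2=0.01$.

Now suppose a dense learner succeeds with $pnS\log^2n\le C/A$. It runs in polynomial time, since otherwise there is nothing to prove. By Theorem 4.3, applied for each $w_g^*$, it succeeds with probability at least $1/2$ on the pooled model. In that model the inputs are i.i.d. $\mathcal N(0,I_d)$.

Given continuous LWE samples, take the cosine of each angle as the label and run the learner. Then estimate $\mathbb E[y\hat f(x)]$ on $d$ fresh samples. In the planted case $\|f^*\|_2^2\ge1/(2e)$, so success implies
$$\mathbb E[y\hat f(x)]=\mathbb E[f^*\hat f]\ge\|f^*\|_2(\|f^*\|_2-0.1)\ge0.14.$$
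With uniform angles the expectation is zero. Thresholding the estimate at $0.07$ distinguishes the two cases with constant advantage, which contradicts the assumption. ∎
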